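# Probability Matching against the Comb Adversary for Any Number of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gravin, Peres and Sivan proposed one algorithm for prediction with any number $k$ of experts: simulate their comb adversary from the current scores and follow the winner. They also asked for a method to analyze the comb for general $k$. The comb is now known not to be globally optimal for $k\ge5$, and to our knowledge the algorithm has had no regret bound in that range.

We prove that the algorithm, simulated with small steps, is minimax optimal up to a universal constant for every $k$. This holds simultaneously for the best expert, the best $m$ experts and every weighted ranking. As $k\to\infty$, the comb attains the optimal leading constant for all these benchmarks. The algorithm attains it for full rankings, and also for the best expert if each expert is simulated in $\lceil\ln^2k\rceil$ copies. The main tool is a second derivative estimate for $k$ colliding particles driven by a single Brownian motion.

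## 1 Introduction

Prediction with expert advice is a repeated game. In round $t$ the player picks one of $k$ experts, the adversary simultaneously assigns gains $g_{it}\in[0,1]$, and all gains are then shown. The *regret* is the total gain of the best expert minus the expected total gain of the player. The *finite horizon model* has $T$ rounds. In the *geometric horizon model* the game ends with probability $\delta$ before each round.

**Questions and motivation.** Gravin, Peres and Sivan [13] solved the geometric game for three experts. Their algorithm is *probability matching*: it plays each expert with that expert's chance of winning when the optimal adversary generates the rest of the game. For general $k$ they proposed the *comb* adversary, which tosses one coin per round and advances either all odd-ranked or all even-ranked experts. They conjectured that the comb is asymptotically optimal, and that so is probability matching against it.

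For $k\ge5$ the comb is not optimal from every state [3, 5, 6]. This removes the known justification for the algorithm. The value of an optimal adversary satisfies a Bellman inequality in every direction in which an opponent can move. The value of the comb is only known to satisfy an equation in one direction. Three questions remain.

1. Does probability matching against the comb have small regret against all adversaries?
2. How close to optimal are this algorithm and this adversary when $k$ is large?
3. How can the comb be analyzed without a closed formula?

**Notation.** We treat all ranked benchmarks together. Fix weights $w_1\ge\dots\ge w_k=0$. The player ranks the experts and collects $w_a$ times the gain of the expert placed $a$-th. Regret is measured against the best fixed ranking. The classical problem is $w=(1,0,\dots,0)$.

Let $\phi_t$ be the $N(0,t)$ density, $\Phi$ the standard normal distribution function, and $\bar\Phi=1-\Phi$. For $1\le m<k$ put
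$$\lambda_m=w_m-w_{m+1},\qquad \gamma_m=k\,\phi_1(\Phi^{-1}(m/k)),$$
and put
$$\lambda=\max_m\lambda_m,\qquad\Gamma=\sum_m\lambda_m\gamma_m,\qquad R^*=\frac{\sqrt\pi}{4}\,\frac{\Gamma}{\sqrt\delta}.$$
Standard Gaussian estimates give $\gamma_m=\gamma_{k-m}\asymp m\sqrt{\ln(k/m)}$ for $m\le k/2$, and $\gamma_1\sim\sqrt{2\ln k}$. Also $\sqrt{2/\pi}\le\gamma_1\le\gamma_m\le m\sqrt{2\ln k}$. The letters $c,C$ denote positive universal constants.

### Our contributions

*The comb is uniformly elliptic on average.* Two experts whose ranks have equal parity move in parallel, so the noise does not act on their distance. Tag two neighbors and follow them until they meet. We show that, for every sequence of collisions, at least one third of their surviving probability lies on ranks of opposite parity.

*The comb forgets its early coins.* The total effect of a coin is an alternating sum, which is small however many experts there are. We use this to show that the leaders can fall far below their usual position only through unusual coins near the end.

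*Collisions control every direction.* The second derivative of the comb's value in any direction can be charged to collisions. The two facts above bound the total charge.

> **Algorithm 1: Comb playout.** Let $\varepsilon=\delta/k^4$. In each round:
>
> 1. Give each expert a score equal to its cumulative gain plus an independent uniform number in $[0,1]$.
> 2. With probability $1-e^{-\delta\varepsilon^2}$ go to step 3. Otherwise toss a fair coin, add $\varepsilon$ to all odd-ranked scores or to all even-ranked scores accordingly, and repeat this step.
> 3. Play the final ranking. In the classical problem, follow the winner.

**1. Any number of experts.** Algorithm 1 has regret $O(\sqrt{\ln k/\delta})$ against every adversary. For general weights its regret is $O(R^*)$, although it never looks at $w$ (Theorem 1).

**2. The adversary.** As $\delta\to0$, the comb's regret and the minimax regret are both $(1-O(1/\sqrt{\ln k}))R^*$, uniformly in $w$ (Theorem 2).

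**3. Exact leading constants.** For slowly varying weights, Algorithm 1 has regret $(1+o(1))R^*$ (Theorem 3). This covers full rankings and, after copying experts, the classical problem (Corollary 4).

**Remarks.**

1. The procedure of [13] is the case $\varepsilon=1$, where for binary gains step 1 only breaks ties. We use a finer simulation, with polynomially many coin tosses per round. Our proof does not cover $\varepsilon=1$.
2. The constant in Theorem 1 is not optimized. For the classical problem without copies, we do not know whether the ratio to the minimax regret tends to $1$.

**Comparison with multiplicative weights.** Multiplicative weights [21] guarantees $\sqrt{\ln k/(2\delta)}$ and is much faster to run. The bound in Corollary 4(b) is smaller by the factor $\sqrt\pi/2$. Another algorithm is known to attain that constant; see [6, Remark 2.12]. What is new here is that the comb playout does.

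**Related work.** *Classic works:* Cover [10] solved the game for two experts. Cesa-Bianchi et al. [7] found the leading term for many experts. Perturbed leaders [16] are analyzed through the Hessian of a smoothed potential in [2], and Claim 1 follows that scheme. Those analyses use a noise density on $\mathbb R^k$, which is not available here. Rakhlin, Shamir and Sridharan [22] justify random playout when the simulated distribution dominates the adversary's moves.

*Recent works:* Drenska and Kohn [11] derived the continuum limit. The comb is asymptotically optimal for three and four experts [1, 4, 13]. Following experiments of Chase [8], the five-expert problem was solved in [3, 5], with a different optimal adversary. Calder and Drenska [6] showed that no rank strategy is globally optimal for $k\ge6$. They also found the constant $\sqrt{\pi\ln k/8}$, and deduced $C^{1,1}$ regularity of the *optimal* value from the Bellman inequalities. Kobzar, Kohn and Wang [18] showed that the comb is asymptotically at least as strong as independent coins. Its leading-order optimality as an adversary for the classical benchmark is therefore known.

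Several of our tools are borrowed. The fixed-point construction of reflected motion is due to Harrison and Reiman [14]. Comparison principles for competing particles appear in [23], and degenerate three-particle systems in [15]. Alternating sums were used for a similar chip process by Cooper and Ellis [9]. Minors as non-meeting probabilities go back to Karlin and McGregor [17]. The potential $\Psi$ below combines the Lai–Robbins bound for dependent maxima [20] with the Gaussian potentials of drifting games [12].

## 2 Preliminaries

The claims in this section are proved in Appendix A.

**Regret.** Let $v_t=2g_t-\mathbf 1\in[-1,1]^k$ and $x_t=v_1+\dots+v_t$. Let $S_m(x)$ be the sum of the $m$ largest coordinates of $x$, and let $\varphi=\sum_m\lambda_mS_m$. Write $p_t$ for the vector of expected weights that the player gives to the experts. Twice the regret after $T$ rounds equals
$$\varphi(x_T)-\sum_{t\le T}\langle p_t,v_t\rangle .$$

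**Potentials.** A *potential* is a convex function $P\ge\varphi$ that has a Lipschitz gradient and is $\|w\|_1$-Lipschitz in the sup norm.

**Claim 1.** *Suppose $\|p_t-\nabla P(x_{t-1})\|_1\le\Delta$ in every round. The following hypotheses are required for almost every $x$ and all $v\in[-1,1]^k$.*

*(a) If $v^\top\nabla^2P\,v\le2\eta$, the regret after any $T$ rounds is at most $\frac12[P(0)+T(\eta+\Delta)]$.*

*(b) If $v^\top\nabla^2P\,v\le2\delta(P-\varphi)+2\eta$, the geometric horizon regret is at most $\frac12[P(0)+(\eta+\Delta)/\delta]+\|w\|_1$.*

**The Brownian comb.** Put
$$\mathcal C=\{x_1\ge\dots\ge x_k\},\quad d_j(x)=x_j-x_{j+1},\quad \alpha_j=e_j-e_{j+1},\quad \sigma_j=(-1)^{j+1}.$$
Let $W$ be a one-dimensional Brownian motion with filtration $(\mathcal F_t)$. The Brownian comb from $x\in\mathcal C$ is the process
$$X(t)=x+\sigma W_t+\sum_{j<k}L_j(t)\,\alpha_j\ \in\mathcal C .$$
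Each $L_j$ is continuous and nondecreasing, starts at $0$, and increases only when $d_j(X)=0$. An unsorted starting point is sorted first. Define
$$u(x,t)=\mathbf E\,\varphi(X(t)),\qquad \omega(t)=\delta e^{-\delta t},\qquad U(x)=\int_0^\infty\omega(t)\,u(x,t)\,dt .$$
Throughout, $B$ is an auxiliary Brownian motion.

**Claim 2.** *The Brownian comb exists and is unique. Moreover:*

*(a) $u(\cdot,t)$ is convex on $\mathbb R^k$, and $u\ge\varphi$.*

*(b) For two combs driven by the same $W$, coordinatewise order is preserved and sup-norm distance does not increase.*

*(c) For smooth $f$,*
$$d\sum_if(X_i,t)=\sum_i\big(f_t+\tfrac12f_{yy}\big)(X_i,t)\,dt+\sum_i\sigma_if_y(X_i,t)\,dW .$$
*If $f_y(-\infty,t)=0$, the coefficient of $dW$ has absolute value at most $\int|f_{yy}|\,dy$. Also $\mathbf E\sum_if(X_i(t))=\sum_i\mathbf Ef(x_i+B_t)$ for all measurable $f\ge0$.*

**Claim 3.** *Let $x$ be strictly ordered. Start from the identity matrix, and replace rows $j$ and $j+1$ by their mean whenever $d_j(X)=0$. The resulting adapted process $A_t$ changes finitely often on bounded intervals. For each $t$, almost surely $X(t)$ is differentiable in its starting point at $x$, with Jacobian $A_t$.*

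**The playout as a gradient.** Let $\zeta$ be exponential with rate $\delta$. Run the discrete comb from $x$ for $\lfloor\zeta/\varepsilon^2\rfloor$ steps, each of which adds $\pm\varepsilon\sigma$ in rank order. Let $\hat U(x)$ be the expected final value of $\varphi$.

**Claim 4.** *For every $\varepsilon>0$,*
$$\sup_x|\hat U-U|\le Cw_1k^2\varepsilon\,\ln\!\big(2+1/(\delta\varepsilon^2)\big).$$
*Let $P(x)=\mathbf E\,U(x+\xi)$ with $\xi$ uniform on $[-1,1]^k$. Then Algorithm 1 satisfies $\|p_t-\nabla P(x_{t-1})\|_1\le Cw_1\sqrt\delta$.*

## 3 Geometric and finite horizons

We state the regret bounds here and prove them in Appendix B.

**Theorem 1.** *For all $k\ge2$, all weights $w$ and all $\delta\in(0,1]$, Algorithm 1 has geometric horizon regret at most $C\Gamma/\sqrt\delta$ against every adversary. With $\delta=1/T$, its regret over $T$ rounds is at most $C\Gamma\sqrt T$. For the classical problem these bounds are $C\sqrt{\ln k/\delta}$ and $C\sqrt{T\ln k}$.*

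**Theorem 2.** *The geometric horizon minimax regret is at most $R^*+\|w\|_1$. For fixed $k$ and $w$, as $\delta\to0$, the comb adversary forces every algorithm to have regret at least*
$$\frac{\sqrt\pi}{4\sqrt\delta}\Big(\Gamma-\frac{w_1}{\sqrt{2\pi}}-o(1)\Big).$$

Since $\Gamma\ge w_1\gamma_1$, this lower bound is at least $\big(1-1/(\sqrt{2\pi}\,\gamma_1)-o(1)\big)R^*$, and hence at least $(\frac12-o(1))R^*$. So Theorem 1 has the optimal order for every $k$ and $w$.

**Theorem 3.** *Suppose $w_{m+1}=0$, $m\ge\ln k$ and $\delta\le k^{-2}$. Then Algorithm 1 has geometric horizon regret at most*
$$R^*+C\lambda m(\ln k)^{3/2}/\sqrt\delta .$$

**Corollary 4.** *Let $\delta\to0$ and then $k\to\infty$.*

*(a) For full rankings, $w_a=k-a$, the regret of Algorithm 1 and the regret forced by the comb are within a factor $1+O((\ln k)^{3/2}/k)$ of the minimax regret. All three are asymptotic to $k^2/(8\sqrt\delta)$.*

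*(b) For the classical problem, run Algorithm 1 on $m=\lceil\ln^2k\rceil$ copies of each expert. Follow the $a$-th finisher with probability proportional to $(m+1-a)_+$. The worst-case regret is $(1+o(1))\sqrt{\pi\ln k/(8\delta)}$, which is asymptotically minimax.*

## 4 Connections to random walk

The regret bounds follow from two theorems about the comb process, proved in Appendix C.

**The value of the comb.** Define
$$\Psi_m(x,t)=\min_{\theta}\Big[m\theta+\sum_i\mathbf E(x_i+B_t-\theta)_+\Big],\qquad\Psi=\sum_m\lambda_m\Psi_m .$$
For $t>0$ the minimizer $\theta_m(t)$ solves $\sum_i\bar\Phi((\theta-x_i)/\sqrt t)=m$. Put $a_i=\phi_t(x_i-\theta_m(t))$. Implicit differentiation gives
$$\partial_t\Psi_m=\frac12\sum_ia_i,\qquad v^\top\nabla^2\Psi_m\,v=\sum_ia_iv_i^2-\frac{(\sum_ia_iv_i)^2}{\sum_ia_i}. \tag{1}$$
Also $\Psi(\cdot,0)=\varphi$ and $\Psi(0,t)=\Gamma\sqrt t$.

**Theorem 5.** *For all $x$ and $t$, $\ \Psi-w_1\sqrt{t/(2\pi)}\le u\le\Psi$.*

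**Stability in every direction.** The next theorem is the main technical result.

**Theorem 6.** *The function $U$ has a Lipschitz gradient. For almost every $x$ and all $v\in[-1,1]^k$:*

*(a) $v^\top\nabla^2U\,v\le C\Gamma\sqrt\delta$.*

*(b) If $w_{m+1}=0$ and $m\ge\ln k$, then*
$$v^\top\nabla^2U\,v\le2\delta(U-\varphi)+C\lambda m(\ln k)^{3/2}\sqrt\delta .$$

**Main idea behind the analysis.** Drive the combs from $x+v$ and $x-v$ by the same noise. Their average moves like a comb whose particles are pushed apart slightly before they touch. The second difference of $U$ is the total value of these early pushes.

A push matters only if the two pushed particles never meet again and one of them finishes near the top. The one-third bound controls the first event. For the second we build positive supermartingales, called envelopes, that dominate the event of finishing near the top and have small logarithmic volatility. An energy identity then sums over all pushes.

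## Appendix A. Proofs from Section 2

**Proof of Claim 1.** Put $f=P-\varphi\ge0$. Twice the regret equals
$$P(0)-f(x_T)+\sum_{t<T}\big[P(x_{t+1})-P(x_t)-\langle p_{t+1},v_{t+1}\rangle\big].$$
By Taylor's formula, each bracket is at most $\eta+\Delta$ in case (a). In case (b) it is at most $\delta f(x_t)+2\delta\|w\|_1+\eta+\Delta$.

For the geometric horizon, $\delta\,\mathbf P(T>t)\le\mathbf P(T=t)$ and $\mathbf ET\le1/\delta$. So in expectation the terms $\delta f(x_t)$ are absorbed by $-f(x_T)$. ∎

**Proof of Claim 2.** With $L_0=L_k=0$ we have
$$d_j(X)=d_j(x)+2\sigma_jW+2L_j-L_{j-1}-L_{j+1}.$$
By Skorokhod's reflection formula, the defining conditions are equivalent to
$$L_j(t)=\max_{s\le t}\Big[\frac{L_{j-1}(s)+L_{j+1}(s)}2-\sigma_jW_s-\frac{d_j(x)}2\Big]_+ . \tag{2}$$
The right side is a contraction in the norm $\max_j\sup_s|L_j(s)|/(j(k-j))$. This gives existence, uniqueness, and Lipschitz dependence on $(x,W)$.

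(a) Put $K_j=S_j(x)+L_j$ and $K_0=0$. Then (2) becomes
$$K_j(t)=\max\Big\{S_j(x),\ \max_{s\le t}\big[\tfrac12(K_{j-1}+K_{j+1})(s)-\sigma_jW_s\big]\Big\}.$$
Iterating this map preserves convexity in $x\in\mathbb R^k$. Finally, $u=\sum_j\lambda_j\mathbf EK_j(t)$.

(b) Let $X,X'$ be two combs and $D=X-X'$. Then
$$d\sum_i(D_i)_+^2=2\sum_j\big[(D_j)_+-(D_{j+1})_+\big](dL_j-dL_j')\le0 .$$
Indeed, $D_j\le D_{j+1}$ when $L_j$ increases, and the reverse holds when $L_j'$ increases. So order is preserved. The dynamics commutes with adding a multiple of $\mathbf 1$, which gives the sup-norm bound.

(c) The $dL_j$ terms in Itô's formula cancel, because $X_j=X_{j+1}$ on their support. The alternating sum is the integral of $f_{yy}$ over those $y$ that have an odd number of particles above them. Solutions of the backward heat equation give the last assertion. ∎

**Proof of Claim 3.** Suppose all odd gaps are positive on $[s,t]$. Put $Z=W_t-W_s$ and $M=\max_{[s,t]}(W-W_s)$. Then
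$$X(t)=X(s)+\sigma Z+\sum_{j\text{ even}}\big(M-\tfrac12d_j(X(s))\big)_+\,\alpha_j . \tag{3}$$
The smallest even gap receives the largest push, say $\ell$. It remains smallest and changes by $2\ell-2Z$. Each odd gap changes by at least $2Z-2\ell$. So the smallest odd gap plus the smallest even gap does not decrease. The same holds with the parities exchanged.

This sum is initially positive, so it stays positive. A bounded time interval therefore splits, at rational times, into finitely many pieces on each of which all gaps of one parity are positive. For $k=2$ this is trivial. The same partition works for nearby starting points.

On each piece, the map (3) or its odd counterpart is differentiable unless $M=d_j(X(s))/2$ for some $j$. That event has probability zero. The Jacobian averages exactly the pairs that collide during the piece. These pairs are disjoint, and averaging a pair again has no effect. ∎

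**Proof of Claim 4.** Let $\hat W$ be the driving walk, with one step of size $\varepsilon$ every $\varepsilon^2$ time units. Sorting only increases partial sums. So the sorted discrete comb has the form $x+\sigma\hat W+\sum_j\hat L_j\alpha_j$ with each $\hat L_j$ nondecreasing.

If $\hat L_j$ increases, one expert has overtaken another across position $j$, and the new $j$-th gap is at most $2\varepsilon$. Hence $\hat L$ satisfies (2), with $\hat W$ in place of $W$, up to an error $\varepsilon$.

On a bounded time interval, put $r=\varepsilon+\sup|\hat W-W|$ and $q_j=\sup|\hat L_j-L_j|$. Then $q_j\le\frac12(q_{j-1}+q_{j+1})+r$, so $q_j\le j(k-j)r$. The Komlós–Major–Tusnády theorem [19] provides a coupling with
$$\mathbf E\sup_{s\le t}|\hat W_s-W_s|\le C\varepsilon\ln(2+t/\varepsilon^2).$$
This proves the first bound.

From almost every starting point the discrete comb has no ties. Given the coins and the stopping time, each expert's moves are then locally constant in the starting point. So $\nabla\hat U$ is the vector of expected final weights, and $p_t=\mathbf E\nabla\hat U(x_{t-1}+\xi)$.

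Both $\hat U$ and $U$ are Lipschitz. Integrating each partial derivative over the corresponding $\xi_i$ gives $\|p_t-\nabla P\|_1\le k\sup|\hat U-U|$. For $\varepsilon=\delta/k^4$ this is at most $Cw_1\sqrt\delta$. ∎

## Appendix B. Proofs from Section 3

We assume Theorems 5 and 6. Put $\bar\Psi=\int_0^\infty\omega\Psi\,dt$. Since $\mathbf E\sqrt\zeta=\frac12\sqrt{\pi/\delta}$,
$$\bar\Psi(0)=2R^*,\qquad \bar\Psi-\frac{w_1}{2\sqrt{2\delta}}\le U\le\bar\Psi,\qquad\int_0^\infty\omega\,\partial_t\Psi\,dt=\delta(\bar\Psi-\varphi). \tag{4}$$

**Proof of Theorem 1.** The function $P$ of Claim 4 is a potential, and it inherits the bound of Theorem 6(a). Since $\mathbf E\xi=0$, we have $P(0)\le2R^*+C\Gamma\sqrt\delta$. Also $w_1\le C\Gamma$. By Claim 1(a), the regret after any $T$ rounds is at most $C\Gamma(\delta^{-1/2}+T\sqrt\delta)$. Both assertions follow. ∎

**Proof of Theorem 2.** Each $\nabla\Psi_m$ lies in $[0,1]^k$ and has sum $m$. So $\nabla\bar\Psi$ is majorized by $w$, and is the expected weight vector of some random ranking. By (1) and (4), Claim 1(b) applies to $\bar\Psi$ with $\eta=\Delta=0$. This gives the upper bound.

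Against the comb, every $v_t$ has conditional mean zero. Every algorithm therefore has regret $\frac12\hat U(0)$, computed with $\varepsilon=1$ and rate $-\ln(1-\delta)$. Now apply Claim 4 and (4). ∎

**Proof of Theorem 3.** Jensen's inequality gives $\mathbf E\varphi(x+\xi)\ge\varphi(x)$, so $P$ inherits the bound of Theorem 6(b). Also $P(0)\le2R^*+\|w\|_1$. Apply Claims 1(b) and 4, using $w_1\le\lambda m$ and $\|w\|_1\le\lambda m^2\le\lambda m/\sqrt\delta$. ∎

**Proof of Corollary 4.** In (a) we have $\lambda=1$, $w_1=k-1$ and $\Gamma\sim k^2/(2\sqrt\pi)$. Apply Theorems 2 and 3.

In (b), use $w_a=2(m+1-a)_+/(m(m+1))$ on $mk$ experts. The best ranking puts the copies of the best expert first, so it earns that expert's gain. Here $\Gamma\le\sqrt{2\ln(mk)}$ and $\lambda m\le2/m$. Theorem 3 gives the upper bound, and Theorem 2 for the classical weights gives the lower bound. ∎

## Appendix C. Proofs from Section 4

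### C.1 The value

**Proof of Theorem 5.** In rank order, the numbers $a_i$ in (1) are unimodal. Their superlevel sets are intervals, so $|\sum_i\sigma_ia_i|\le\max_ia_i$. Therefore
$$0\le\partial_t\Psi_m-\tfrac12\sigma^\top\nabla^2\Psi_m\,\sigma\le\tfrac12\max_ia_i\le\frac1{2\sqrt{2\pi t}}.$$
Apply Itô's formula to $\Psi_m(X(s),t-s)$. The $dL$ terms vanish because $\Psi_m$ is symmetric. Take expectations, let $s\uparrow t$, and sum with coefficients $\lambda_m$. ∎

### C.2 Two tagged particles

Fix $j$, and let $A$ be obtained from the identity by repeatedly averaging adjacent rows. Put
$$z_a=(A_{aj},A_{a,j+1})\in\mathbb R^2,\qquad\mu(a,a')=\det(z_a,z_{a'}).$$
Since $\sum_az_a=(1,1)$, for every $m$ we have
$$\sum_{a\le m}(A\alpha_j)_a=\sum_{a\le m<a'}\mu(a,a'). \tag{5}$$

**Lemma 1.** *We have $\mu(a,a')\ge0$ for $a<a'$. If $\psi(a,a')\ge0$ does not decrease when the interval $[a,a']$ shrinks, then*
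$$\sum_{\substack{a<a'\\ a'-a\text{ odd}}}\mu\,\psi\ \ge\ \frac13\sum_{a<a'}\mu\,\psi .$$

*Proof.* Add the point $z_0=0$. We claim that every triangle $z_az_bz_{a'}$ with $0\le a<b<a'$ has nonnegative signed area. This holds for the identity matrix. Now average two adjacent points. A triangle containing both gets area zero. A triangle containing exactly one gets the mean of two previous areas. This proves the claim.

The claim says that, for $1\le a<b<a'$,
$$0\le\mu(a,a')\le\mu(a,b)+\mu(b,a'),$$
and the first inequality also holds for adjacent indices.

Let $a'\ge a+2$, $b=a+1$ and $b'=a'-1$. The Plücker identity gives
$$\mu(a,b')\mu(b,a')=\mu(a,b)\mu(b',a')+\mu(a,a')\mu(b,b')\ge\mu(a,b)\mu(b',a').$$
Suppose $\mu(a,a')>\mu(b,a')+\mu(a,b')$. The triangle inequalities would then give $\mu(a,b)>\mu(a,b')$ and $\mu(b',a')>\mu(b,a')$, contradicting the last display. Hence
$$\mu(a,a')\le\mu(a+1,a')+\mu(a,a'-1).$$
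Multiply by $\psi(a,a')$ and sum over even $a'-a$. Each odd pair appears at most twice on the right. So the even sum is at most twice the odd sum. ∎

**Envelopes.** Consider positive random functions $H(y,t)$, on a bounded time interval, that are finite sums of products $F(y,t)E(t)$. Each $F$ is deterministic, smooth and bounded, with bounded derivatives. Each $\ln E$ is an Itô process driven by $W$, with bounded coefficients.

Write $dH=\beta_0\,dt+\beta\,dW$ for fixed $y$. Call $H$ a *$\kappa$-envelope* if
$$|H_y|+|\beta|\le\tfrac\kappa2H,\qquad\beta_0+\tfrac12H_{yy}+|\beta_y|\le0 .$$
The second condition says that $H(Y_t,t)$ has nonpositive drift whenever $dY=\pm dW$.

**Lemma 2.** *Let $J$ be a compact time interval, and let $H$ be a $\kappa$-envelope with $\kappa^2|J|\ge3$. Start a comb $Y$ at time $s$ from a strictly ordered $\mathcal F_s$-measurable point $y$. Form $\mu_t$ from columns $j$ and $j+1$ of its Jacobian. Then*
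$$\mathbf E\Big[\int_{J\cap[s,\infty)}\sum_{a<a'}\mu_t(a,a')H(Y_a,t)\,dt\ \Big|\ \mathcal F_s\Big]\le2|J|\,\kappa\int_{y_{j+1}}^{y_j}H(z,s)\,dz .$$

*Proof.* Put
$$\psi(a,a')=H(Y_a,t)\,e^{-\kappa(Y_a-Y_{a'})},\qquad\Theta_t=\sum_{a<a'}\mu_t(a,a')\big[H(Y_a,t)-\psi(a,a')\big]\ge0 .$$

First, collisions do not affect $\Theta$. When $Y_i=Y_{i+1}$, the term $(i,i+1)$ vanishes, and the remaining sum depends on $z_i,z_{i+1}$ only through $z_i+z_{i+1}$. So averaging causes no jump. While $L_i$ increases we also have $z_i=z_{i+1}$, so the $dL_i$ terms cancel.

Next we bound the drift. Apart from $dL$ terms, $d(Y_a-Y_{a'})$ is $0$ when $a'-a$ is even and $\pm2\,dW$ when it is odd. An even pair therefore contributes nonpositive drift. An odd pair contributes at most $(-2\kappa^2+\kappa^2)\mu\psi$, where the second term bounds the covariation with $H$.

Since $|H_y|\le\kappa H$, Lemma 1 applies to $\psi$. Thus the drift of $\Theta$ is at most $-\frac{\kappa^2}3\sum\mu\psi$. It follows that
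$$\mathbf E[\Theta_t\mid\mathcal F_s]\le\Theta_s,\qquad\mathbf E\Big[\int\sum\mu\psi\,dt\ \Big|\ \mathcal F_s\Big]\le\frac{3\Theta_s}{\kappa^2}\le|J|\,\Theta_s .$$
Finally, $\sum\mu H=\Theta+\sum\mu\psi$, and
$$\Theta_s=\kappa\int_{y_{j+1}}^{y_j}H(y_j,s)\,e^{-\kappa(y_j-z)}\,dz\le\kappa\int_{y_{j+1}}^{y_j}H(z,s)\,dz .\qquad∎$$

### C.3 From collisions to second derivatives

For a compact interval $J\subset(0,\infty)$, put $U_J=\int_J\omega u\,dt$ and $\omega_J=\max_J\omega$.

**Lemma 3.** *The convex function $U_J$ has a Lipschitz gradient.*

*Let $X$ be the comb from a strictly ordered point $x$ at which $U_J$ is twice differentiable. Let $\vartheta_1,\dots,\vartheta_{k-1}$ be deterministic continuous functions on $J$, or let them all be $+\infty$. Let $H_l$ be finitely many $\kappa_l$-envelopes with $\kappa_l^2|J|\ge3$. Suppose there is $r>0$ such that, almost surely,*
$$w_a-w_{a'}\le\sum_m\lambda_m\mathbf 1[y_{a'}\le\vartheta_m(t)<y_a]+\sum_lH_l(y_a,t) \tag{6}$$
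*for all $t\in J$, all $a<a'$ and all $y\in\mathcal C$ with $\|y-X(t)\|_\infty\le r$. Then*
$$v^\top\nabla^2U_J(x)\,v\le\sum_iv_i^2\,Q(x_i,0),$$
*where*
$$Q(z,s)=\int_{J\cap(s,\infty)}\omega(t)\sum_m\lambda_m\phi_{t-s}(z-\vartheta_m(t))\,dt+2\omega_J|J|\sum_l\kappa_lH_l(z,s).$$

*Proof.* The first three steps apply to any $x\in\mathcal C$ for which (6) holds.

*Step 1: the value of one push.* Put $V_s(y)=\int_{J\cap(s,\infty)}\omega(t)u(y,t-s)\,dt$. Let $y$ be strictly ordered, $\mathcal F_s$-measurable and within $r$ of $X(s)$. We claim that
$$0\le\partial_{\alpha_j}V_s(y)\le\int_{y_{j+1}}^{y_j}Q(z,s)\,dz . \tag{7}$$
The comb $Y$ started from $y$ at time $s$ stays within $r$ of $X$. By Claim 3 and (5),
$$\partial_{\alpha_j}\varphi(Y(t))=\sum_{a<a'}\mu_t(a,a')(w_a-w_{a'})\ge0 .$$
The flow is Lipschitz, so we may differentiate under expectations. Insert (6). Lemma 2 bounds the envelope terms.

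For a threshold $\vartheta$, almost surely no particle is at $\vartheta$ at time $t$, and (5) gives
$$\sum_{a<a'}\mu_t(a,a')\mathbf 1[Y_{a'}\le\vartheta<Y_a]=\partial_{\alpha_j}\sum_a(Y_a-\vartheta)_+ .$$
By Claim 2(c), its conditional expectation is $\int_{y_{j+1}}^{y_j}\phi_{t-s}(z-\vartheta)\,dz$. This proves (7).

*Step 2: summing the pushes.* Suppose $x\pm v\in\mathcal C$ and $\|v\|_\infty<r$. Let $X^\pm$ be the combs from $x\pm v$. Let $\bar X$ and $\bar L$ be the averages of their positions and pushes. Then $\bar X$ stays within $\|v\|_\infty$ of $X$. We claim that
$$U_J(x+v)+U_J(x-v)-2U_J(x)\le2\,\mathbf E\sum_j\int_0^{\max J}\!\!\int_{\bar X_{j+1}(s)}^{\bar X_j(s)}Q(z,s)\,dz\,d\bar L_j(s). \tag{8}$$

Take a partition $(s_n)$ of $[0,\max J]$ and a small strictly ordered vector $\xi$. Put $y^n=\bar X(s_n)+\xi$. Let $\tilde y$ be the position at time $s_{n+1}$ of the comb started from $y^n$ at time $s_n$. Then
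$$y^{n+1}-\tilde y=\sum_j(\Delta\bar L_j-\Delta\tilde L_j)\,\alpha_j,\qquad\Delta\tilde L_j\ge0 .$$
Convexity and the lower bound in (7) give
$$V_{s_{n+1}}(y^{n+1})-V_{s_{n+1}}(\tilde y)\le\sum_j\partial_{\alpha_j}V_{s_{n+1}}(y^{n+1})\,\Delta\bar L_j .$$
The Markov property and $u\ge\varphi$ give
$$\mathbf EV_{s_{n+1}}(\tilde y)\le\mathbf EV_{s_n}(y^n)-\mathbf E\int_{J\cap[s_n,s_{n+1}]}\omega(t)\,\varphi(y^n)\,dt .$$

Sum over $n$ and use the upper bound in (7). Let the mesh tend to zero, and then $\xi$. Dominated convergence applies, because $Q$ is continuous and the suprema of $Q$, $|\bar X|$ and $\bar L$ have all moments. Since $\varphi$ is linear on $\mathcal C$,
$$2\,\mathbf E\int_J\omega\,\varphi(\bar X)\,dt=U_J(x+v)+U_J(x-v).$$
This proves (8).

*Step 3: energy.* Put $D=(X^+-X^-)/2$, which has finite variation. If $G_{zz}=Q$, define
$$\begin{aligned}\mathcal E_s&=\sum_i\int(|D_i|-|z|)_+\,Q(\bar X_i+z,s)\,dz\\&=\sum_i\big[G(X_i^+,s)+G(X_i^-,s)-2G(\bar X_i,s)\big].\end{aligned}$$
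Apply Itô's formula separately to each envelope in $Q$, and to each heat kernel on $s<t$.

The first expression shows that $\mathcal E\ge0$ and that its $ds$ terms are nonpositive. In the second expression the $dL^\pm$ terms cancel, as in Claim 2(c). The remaining push terms are
$$-2\sum_j\int_{\bar X_{j+1}}^{\bar X_j}Q\,dz\,d\bar L_j .$$
So the right side of (8) is at most $\mathcal E_0$. That is,
$$U_J(x+v)+U_J(x-v)-2U_J(x)\le\sum_i\int(|v_i|-|z|)_+\,Q(x_i+z,0)\,dz . \tag{9}$$
Scaling $v$ to zero gives the Hessian bound.

*Step 4: ties.* With $\vartheta\equiv+\infty$ and the constant envelope $w_1$, condition (6) holds for all $x$ and $r$, and $Q$ is constant.

Take any $x\in\mathcal C$ and any $v$. Let $\bar x$ be the midpoint of the sorted versions of $x+v$ and $x-v$. Then $\bar x-x=\sum_jK_j\alpha_j$ with $0\le K_j\le k\|v\|_\infty$. Moreover $K_j=0$ unless $d_j(x)\le2\|v\|_\infty$.

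By (7) and continuity, $U_J(\bar x)-U_J(x)=O(\|v\|_\infty^2)$. Together with (9) at $\bar x$, this bounds every second difference of $U_J$ by $O(\|v\|_\infty^2)$, uniformly in $x$. A convex function with this property has a Lipschitz gradient. ∎

**Summing over windows.** Fix $h\le\frac12$, and tile $(0,\infty)$ by windows $J=[(1-h)T_J,T_J]$. Then $U=\sum_JU_J$. The Hessians of the $U_J$ are positive semidefinite, so they sum to the distributional Hessian of $U$.

By Brownian scaling, a $\kappa$-envelope built for $[1-h,1]$ gives a $\kappa T_J^{-1/2}$-envelope for $J$. Also,
$$\sum_J\omega_J|J|\,T_J^{-1/2}\le\int_0^\infty\delta e^{-\delta t/2}\,t^{-1/2}\,dt\le C\sqrt\delta . \tag{10}$$
It therefore suffices to build envelopes for the window $[1-h,1]$.

### C.4 An envelope for the leaders

For $b\ge1$ and $\theta\in\mathbb R$, define
$$F^\theta(y,t)=\mathbf E\,\frac{2}{1+\exp(-8b(y+B_{1-t}-\theta))}.$$
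This function solves the backward heat equation and satisfies $|F_y^\theta|\le8bF^\theta$. By symmetry, $F^\theta\ge1$ for $y\ge\theta$.

**Lemma 4.** *Take at most $me^{4b^2}$ points $x_i$, and put $M(\theta)=\sum_i\bar\Phi(\theta-x_i)$. Then $\sum_iF^\theta(x_i,0)\le4(M(\theta)+m)$.*

*Proof.* We have $\phi_1(z)\le4b\bar\Phi(z)$ for $z\le3b$. The points with $\theta-x_i>3b$ contribute at most $m$ to $-M'(\theta)$. Hence $-M'\le4b(M+m)$, and so $M(\theta-s)\le(M(\theta)+m)e^{4bs}$ for $s\ge0$.

Since $2/(1+e^{-z})\le2\min(1,e^z)$, the sum is at most $2\int_0^\infty8be^{-8bs}M(\theta-s)\,ds$. ∎

The next function counts particles that are on course to finish above $0$, and ignores those far ahead of schedule. Property (c) is what makes early coins unimportant.

**Lemma 5.** *There is a continuous $f\ge0$ on $\mathbb R\times[0,\infty)$, smooth in $y$ and piecewise $C^1$ in $\tau$, such that:*

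*(a) $f_\tau\le\frac12f_{yy}$.*

*(b) $f(y,\tau)\le C_1\mathbf 1[y>0]$ for $\tau\le1$, with $C_1$ universal.*

*(c) $f_y(-\infty,\tau)=0$ and $\int|f_{yy}|\,dy\le Ce^{-\tau/32}$.*

*(d) $f(-z,\tau)\ge\bar\Phi(z/\sqrt\tau)$ for $\tau\ge2$ and $\tau/2\le z\le3\tau$.*

*Proof.* Let $q_0(y)=\sin y\cdot\mathbf 1_{[0,2\pi]}(y)$. Put
$$q(\cdot,\tau)=e^{(1-\tau)/2}(q_0)_+\quad(\tau\le1),\qquad q(\cdot,\tau)=(\phi_{\tau-1}*q_0)_+\quad(\tau>1).$$
Then $q_\tau\le\frac12q_{yy}$ in distributions. Also $q=0$ for $y\ge\pi$, because $q_0$ is odd about $\pi$ and nonpositive to its right.

Let $\tilde q$ be the convolution of $q$, in $y$, with a smooth probability density supported in $[1,2]$. For a constant $C_0$ to be chosen, set
$$f(y,\tau)=C_0\,e^{y/4+\tau/32}\,\tilde q(y+\tau/4,\tau).$$
Differentiation gives (a), and the support of $\tilde q$ gives (b).

With $\xi=y+\tau/4$, the exponential factor equals $e^{\xi/4-\tau/32}$. The function $\tilde q$ and its first two space derivatives are bounded, and they vanish for $\xi\ge\pi+2$. This gives (c).

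For (d), let $r\in[1,2]$ and $Z=z-\tau/4+r$. Then $Z/(\tau-1)\in[\frac14,8]$. Pairing $s$ with $s+\pi$, we get
$$q(-Z,\tau)=\int_0^{2\pi}\sin s\ \phi_{\tau-1}(Z+s)\,ds\ge c\,\phi_{\tau-1}(Z)\ge c'\phi_\tau(z-\tau/4).$$
Moreover,
$$e^{-z/4+\tau/32}\phi_\tau(z-\tau/4)=\phi_\tau(z)\ge\tfrac12\bar\Phi(z/\sqrt\tau).$$
So (d) holds with $C_0=2/c'$. ∎

**Lemma 6.** *There is a universal integer $n_0$ with the following property. Let $n\ge n_0$, $mn\le k$, $b=\sqrt{\ln n}$ and $J=[1-b^{-2},1]$. For the comb $X$ from any $x\in\mathcal C$, there is a $Cb$-envelope $H$ such that*
$$H(y,t)\ge1\quad\text{for }t\in J\text{ and }y\ge X_m(t)-1/b,$$
$$\sum_{mn<i\le\min(k,\,mn^2)}H(x_i,0)\le Cm .$$

*Proof.* Translate so that $x_{mn}=0$, and put $\tilde x_i=\min(x_i,0)$. Let $\tilde X$ be the comb from $\tilde x$, driven by the same $W$. By Claim 2(b), $\tilde X\le X$.

*Thresholds.* Put $M(\theta)=\sum_{i\le\min(k,mn^2)}\bar\Phi(\theta-\tilde x_i)$ and $K^*=\lfloor\sqrt n\rfloor$. For $1\le K\le K^*$, define $\ell_K$ by $M(\ell_K)=Km$, and put $\ell_0=\infty$. At least $mn$ of the $\tilde x_i$ are zero, so $\bar\Phi(\ell_K)\le K/n\le e^{-b^2/2}$. If $n_0$ is large enough, this gives $\ell_K\ge b/2$, and also $b^2\ge2$.

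*Falling below a threshold.* For $K\ge1$ put
$$\Sigma_K(t)=\sum_{i=1}^kf\big(b(\tilde X_i(t)-\ell_K),\,b^2(1-t)\big).$$
By Claim 2(c) and Lemma 5(a),(c), we have $\Sigma_K(t)\ge\Sigma_K(0)+N_K(t)$. Here $N_K$ is a stochastic integral against $W$ whose integrand is bounded in absolute value by
$$\nu(t)=Cb\,e^{-b^2(1-t)/32}.$$
By Lemma 5(d),
$$\Sigma_K(0)\ge Km-mn^2\bar\Phi(3b)\ge(K-1)m .$$
If $t\in J$ and $\tilde X_m(t)\le\ell_K$, then Lemma 5(b) gives $\Sigma_K(t)\le C_1m$. On that event, therefore, the process
$$E_K(t)=\exp\Big(C_1+1-K-\frac{N_K(t)}m+\int_t^1(\nu^2+8b\nu)\,ds\Big)$$
is at least $1$. The integral is bounded by a universal constant, so $E_K(0)\le Ce^{-K}$. Put $E_0=1$.

*The envelope.* Put $F_K=F^{\ell_{K+1}}$ for $K<K^*$, put $F_{K^*}=1$, and define
$$H=e^8\sum_{K=0}^{K^*}F_KE_K .$$
Each summand is a $Cb$-envelope, because the integral in $E_K$ compensates both the Itô term and the covariation with $F_K$.

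Given $t\in J$, take the largest $K$ with $\tilde X_m(t)\le\ell_K$. Then $E_K(t)\ge1$, and $F_K(y,t)\ge e^{-8}$ for $y\ge\tilde X_m(t)-1/b$. This proves the first property.

For $i>mn$ we have $x_i=\tilde x_i$. By Lemma 4, the required sum is at most
$$Cm\sum_{K\ge0}(K+2)e^{-K}+Cmn^2e^{-K^*}\le C'm .\qquad∎$$

**Proof of Theorem 6(a).** By linearity it suffices to treat $\varphi=S_m$; call the corresponding value $U_m$. Reflecting the line gives $U_m(x)=\sum_ix_i+U_{k-m}(-x)$. So we may assume $m\le k/2$.

Take $x$ strictly ordered, and use Lemma 3 with $\vartheta\equiv+\infty$. The left side of (6) is at most $\mathbf 1[a\le m]$.

- If $v$ is supported on the first $mn_0$ ranks, use $H\equiv1$ and $h=\frac12$. By (10), $v^\top\nabla^2U\,v\le Cm\sqrt\delta$.
- If $v$ is supported on the ranks in $(mn,mn^2]$ with $n\ge n_0$, use Lemma 6 and $h=1/\ln n$. By (10), $v^\top\nabla^2U\,v\le Cm\sqrt{\delta\ln n}$.

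Split a general $v$ into these classes, with $n=n_0,n_0^2,n_0^4,\dots$ as long as $n<k/m$. The square root of a positive semidefinite form is a seminorm, and the numbers $(\ln n)^{1/4}$ grow geometrically. Hence
$$v^\top\nabla^2U\,v\le Cm\sqrt{\delta\ln(k/m)}\le C'\gamma_m\sqrt\delta .$$
This bounds the distributional Hessian, so $\nabla U$ is Lipschitz. ∎

### C.5 The sharp bound

**Proof of Theorem 6(b).** Put $b=\sqrt{\ln(9k)}$ and $J=[1-b^{-2},1]$. Let
$$\bar N_t(z)=\sum_i\bar\Phi\big((z-x_i)/\sqrt t\big),$$
so that $\bar N_t(\theta_j(t))=j$. We apply Lemma 3 with $\vartheta_j=\theta_j$ and $r=1/(2k)$.

For $t\in J$ and $y$ within $r$ of $X(t)$, put
$$n_j=\#\{i:y_i>\theta_j(t)\},\qquad\mathcal D=\max_j|n_j-j| .$$
The indicator in (6) for the threshold $\theta_j$ equals $\mathbf 1[a\le n_j<a']$. It vanishes for at most $2\mathcal D$ of the indices $j\in[a,a')$. So the envelopes need only dominate
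$$2\lambda\,\mathcal D\,\mathbf 1[a\le m]. \tag{11}$$

*Large discrepancies.* Put $h_0=k^{-8}$. For each $j<k$ and each $T\in h_0\mathbb Z\cap[\frac12,1+2h_0]$, consider the martingale
$$M^{j,T}_s=\sum_i\Phi\Big(\frac{X_i(s)-\theta_j(T)}{\sqrt{T-s}}\Big),$$
stopped at time $T-h_0$. It starts at $j$. By Claim 2(c), its volatility is at most $(T-s)^{-1/2}\le k^4$. Its quadratic variation is therefore at most $9\ln k$. There are at most $k^9$ such martingales.

Given $t\in J$, choose $T$ with $T-t\in[h_0,2h_0]$. Both partial derivatives of $\bar N$ are at most $k$ in absolute value for $t\ge\frac12$. Hence $\theta_j(t)\ge\theta_{j+2}(T)+1/k$ whenever $j+2<k$.

Every particle counted by $n_j$ therefore has $X_i(t)\ge\theta_{j+2}(T)+1/(2k)$. It contributes at least $1-1/k$ to $M_t^{j+2,T}$, so $n_j\le M_t^{j+2,T}+1$. If $j+2\ge k$, then trivially $n_j\le j+2$. The lower bound is symmetric, and we obtain
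$$\mathcal D\le3+\max_M|M_t-M_0| .$$

Define
$$H(t)=k^{-14}\sum_{M,\pm}\exp\big(\pm(M_t-M_0)-\tfrac12[M]_t\big).$$
This is a $\kappa$-envelope with $\kappa=2k^4$, and $k\kappa H(0)\le4$. Put $D_0=\lceil3+20\ln k\rceil$. If $\mathcal D>D_0$, then $H(t)\ge k\ge\mathcal D$.

*Small discrepancies.* Put $m'=m+D_0\le Cm$. If $m'\ge k$, let $F\equiv1$. Otherwise let $F=F^{\theta^*}$, where $\theta^*=\min_{t\in J}\theta_{m'}(t)$. In either case, $\mathcal D\le D_0$ and $a\le m$ imply $F(y_a,t)\ge1$.

For $t\in J$ and $z\le2b$ we have $\bar\Phi(z)\le C\bar\Phi(z/\sqrt t)$. Also $k\bar\Phi(2b)\le1$. Hence $\bar N_1(\theta^*)\le Cm$ when $m'<k$. By Lemma 4, $\sum_iF(x_i,0)\le Cm$; the same bound is immediate when $m'\ge k$.

*Conclusion.* The envelope $2\lambda H$ and the $Cb$-envelope $2\lambda D_0F$ together dominate (11). By (1),
$$\sum_i\sum_j\lambda_j\phi_t(x_i-\theta_j(t))=2\,\partial_t\Psi .$$
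Lemma 3 and (10) therefore give
$$v^\top\nabla^2U\,v\le2\int_0^\infty\omega\,\partial_t\Psi\,dt+C\lambda m(\ln k)^{3/2}\sqrt\delta .$$
By (4), the first term is at most $2\delta(U-\varphi)+w_1\sqrt\delta$. Since $w_1\le\lambda m$, the theorem follows. ∎
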